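# Hidden Scales Let Plain Gradient Descent Decompose Every Low-Rank Tensor

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent often finds low-dimensional structure with a model far smaller than linearized theory requires. Tensor decomposition is a basic test of this ability, but existing gradient-based guarantees for general low-rank tensors alter the algorithm and restart its components. We show that no alteration is needed. For every order-$\ell$ tensor of rank at most $r$, gradient descent on the unregularized square loss, with one constant step size, reaches any accuracy in polynomial time using $r^{\ell-1}+r$ components. For symmetric tensors, $\binom{r+\ell-2}{\ell-1}+r$ symmetric components suffice. These widths depend on neither the dimension nor the accuracy. They are optimal up to a factor $2\ell$ for the larger class that we treat, the tensors of multilinear rank at most $r$. Our initialization is a randomly placed family of components whose sum is zero. Two rescalings preserve this sum and control training. The first makes the family rotate rigidly toward the target. The second chooses which modes rotate, and yields linear convergence to an exact decomposition.

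## 1 Introduction

A central benefit of training all the weights of a model is that its features can adapt to the data. For two-layer networks with Gaussian inputs, this adaptation is a problem of tensor decomposition (Ge, Lee and Ma, 2018). The target occupies a few unknown directions in a large space, and each neuron supplies one rank-one term. How many terms does gradient descent need to find those directions?

X. Wang et al. (2020) give two contrasting answers for a symmetric tensor of order $\ell$, dimension $d$ and rank $r$. A model confined to its initial linearization needs $\Omega(d^{\ell-1})$ components. A modified gradient method needs only $O^*(r^{2.5\ell}\log d)$, where the star hides the dependence on accuracy. That method changes the parameterization, adds a penalty, rescales components during training, and repeatedly reinitializes the smallest one. To our knowledge, it has remained open whether unmodified gradient descent can decompose an arbitrary low-rank tensor with a number of components polynomial in $r$.

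The restarts address a specific difficulty. Components that move separately can all be attracted to the same few directions, leaving none in a useful position to fit the rest of the target. Without restarts, the initialization must keep the components diverse throughout training.

For linear convergence, we use an idea of T. Wang (2026), who studies ReLU students learning one teacher neuron. There, a rescaling that leaves the predictor unchanged, called a hidden gauge, sets the relative speeds of fitting and rotation. The favored neuron removes the error, which bounds all later motion of the others. Our initialization is a whole family of components that cancel. Enlarging the family preserves the zero tensor, but makes fitting fast and rotation slow. We design the family so that it can leave its current subspaces only by moving as a unit.

Our main result is that this motion always finds the target. The inner products between components are nearly conserved, and the overlap with the target subspaces cannot deteriorate. No orthogonality, incoherence or conditioning assumption is needed. A second rescaling, between the factors of each component, slows one mode further. The other modes then remove the error before that mode can turn, and convergence is linear.

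## 2 Related work

**Over-parameterized tensor decomposition.** The closest result is that of X. Wang et al. (2020). We remove their changes to the algorithm, lower the exponent of $r$ from $2.5\ell$ to $\ell-1$, and remove the dependence of the width on dimension and accuracy. Arvanitakis, Srinivas and Vijayaraghavan (2025) obtain width $O(r^2)$ at order three for alternating least squares, which solves a regression exactly at each iteration. Ge et al. (2021) analyze a modified flow on orthogonally decomposable targets, and Yarotsky, Golikov and Gusev (2026) analyze diagonal targets at vanishing initialization. Frandsen and Ge (2022) treat a regularized Tucker objective with a specialized local search.

**Scale and conservation.** Homogeneous models conserve differences of squared layer norms under gradient flow (Du, Hu and Lee, 2018), and these imbalances affect feature learning (Kunin et al., 2024). Imbalance also accelerates matrix factorization and sensing (Ward and Kolda, 2023; Xiong, Ding and Du, 2024). Our proof of linear convergence adapts the continuation argument of T. Wang (2026), in which separation of a slow direction gives loss decay and loss decay preserves the separation.

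**Lazy and slow dynamics.** Large initializations with zero output are the standard route to lazy training (Chizat, Oyallon and Bach, 2019). We follow the later period in which the tangent space rotates, so the lazy lower bound does not apply. Eliminating fast linear variables is the idea of variable projection (Golub and Pereyra, 1973). The resulting subspace equation resembles Oja's flow (Yan, Helmke and Moore, 1994). Our symmetric initialization uses the interpolation lattices of Chung and Yao (1977).

## 3 Theory

We first describe the initialization, then state the two convergence results and explain their mechanism. The appendices contain the proofs.

**Notation.** The order $\ell\ge3$ is fixed, $d\ge2$, and $1\le r\le d$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $X_{(n)}$ for the mode-$n$ unfolding of a tensor $X$. For a projector $P$, put $P^\perp=I-P$.

The target $T\in(\mathbb R^d)^{\otimes\ell}$ satisfies $0<\|T\|\le1/2$ and has *multilinear rank at most $r$*, meaning that every $T_{(n)}$ has rank at most $r$. Every tensor of rank at most $r$ has this property. The columns of $U_n$ form an orthonormal basis of the column space of $T_{(n)}$.

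### 3.1 Cancelling frames and function-preserving scales

For matrices $W_1,\dots,W_\ell$ with $m$ columns $w_{n,i}$ each, and fixed signs $\sigma_i$, define
$$
F(W)=\sum_{i=1}^m\sigma_i\,w_{1,i}\otimes\cdots\otimes w_{\ell,i},\qquad \mathcal L(W)=\tfrac12\|F(W)-T\|^2 .
$$
Let $K_n(W)$ be the matrix with columns $\sigma_i\bigotimes_{j\ne n}w_{j,i}$. Then $F(W)_{(n)}=W_nK_n(W)^\top$, and gradient descent is the simultaneous update
$$
W_n\leftarrow W_n-\eta\,(F(W)-T)_{(n)}K_n(W).\tag{1}
$$

In the *general model* all signs are positive, so $\mathcal L$ is the usual CP objective. In the *symmetric model*, $T$ is symmetric and $W_1=\dots=W_\ell$. Update (1) preserves this equality. It is then exactly gradient descent with step $\eta/\ell$ on $\frac12\|\sum_i\sigma_iw_i^{\otimes\ell}-T\|^2$. For odd $\ell$ the signs can be absorbed into the vectors.

A *rigid frame* consists of signs and matrices $H_1,\dots,H_\ell\in\mathbb R^{r\times m}$ with orthonormal rows such that, for every $n$:

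- **(F1)** the kernel of $K_n(H)$ equals the row space of $H_n$;
- **(F2)** the range of $K_n(H)$ is $(\mathbb R^r)^{\otimes(\ell-1)}$.

In the symmetric model the $H_n$ are equal, and the range in (F2) is instead the space of symmetric tensors. Condition (F1) implies $F(H)=0$. It also says that a change in one mode preserves the cancellation only if it applies the same linear map to every component.

**Proposition 3.1.** *Explicit rigid frames exist with*
$$
m=r^{\ell-1}+r\ \ \text{(general model)},\qquad m=\binom{r+\ell-2}{\ell-1}+r\ \ \text{(symmetric model)}.
$$
*The nonzero singular values of each $K_n(H)$ are at least $(2r)^{-a}$, where $a$ depends only on $\ell$.*

Fix such a frame and draw $Q\in\mathbb R^{d\times r}$ uniformly among matrices with orthonormal columns. For scales $\Lambda,\rho\ge1$, initialize
$$
W_n(0)=\Lambda\lambda_n\,QH_n,\qquad \lambda_1=\rho^{\ell-1},\quad\lambda_2=\dots=\lambda_\ell=\rho^{-1}.\tag{2}
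$$
The initial tensor is zero for every $\Lambda$. The gauge $\rho$ leaves each individual rank-one term unchanged. In the symmetric model we take $\rho=1$. The only information about $T$ used in (2) is the rank bound.

### 3.2 Decomposition at dimension-free width

**Theorem 3.2.** *There is $A=A(\ell)$ with the following property. Let $\varepsilon,\delta\in(0,1)$, and take*
$$
\Lambda\ge\Big(\frac{d\rho}{\varepsilon\delta}\Big)^{A},\qquad \eta=\Lambda^{2-3\ell},\qquad N=\lceil\Lambda^{13\ell/4}\rceil .
$$
*In either model, for every target of multilinear rank at most $r$, gradient descent from (2) satisfies $\|F(W(N))-T\|\le\varepsilon$ with probability at least $1-\delta$.*

At order three, the widths are $r^2+r$ and $r(r+3)/2$. With $\rho=1$ and the smallest permitted $\Lambda$, the number of steps is polynomial in $d$, $1/\varepsilon$ and $1/\delta$. No algorithm can use substantially fewer components on this class.

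**Proposition 3.3.** *In either model, if $m'$ components approximate every target of multilinear rank at most $r$ arbitrarily well, then $m'\ge m/(2\ell)$.*

### 3.3 Subspace assignment among the modes

The gauge $\rho$ decides which modes rotate. Making the first mode slow gives convergence to an exact decomposition at the same width.

**Theorem 3.4.** *Consider the general model with $d\ge2r$. Suppose that the nonzero singular values of $T_{(2)},\dots,T_{(\ell)}$ are at least $\varepsilon$. Take $\rho\ge(d/(\varepsilon\delta))^A$, and choose $\Lambda,\eta$ as in Theorem 3.2. With probability at least $1-\delta$,*
$$
\mathcal L(W(t))\le(1-\Lambda^{-3\ell})^t\,\mathcal L(W(0))\qquad\text{for all }t\ge0,
$$
*and the iterates converge to an exact decomposition of $T$. For $n\ge2$, the limiting column space of $W_n$ has dimension $r$ and contains that of $T_{(n)}$. The first mode satisfies*
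$$
\sup_t\|W_1(t)W_1(t)^\top-W_1(0)W_1(0)^\top\|\le\rho^{-\ell}\,\|W_1(0)\|_{\rm op}^2 .
$$

Every target meets the singular-value condition for some $\varepsilon$. The condition concerns only the unfoldings, so it does not require a well-conditioned or unique rank decomposition. Moving the large factor in (2) to another mode changes which mode stays in place.

### 3.4 Why the components do not collapse

The limit of large $\Lambda$ explains the proofs, although they are carried out directly for the discrete iterates. Let $P_n$ project onto the current $r$-dimensional subspace of mode $n$, and split each mode into this subspace and its complement. By (F2), very small deformations of the frame fit every block of $T$ with at most one complementary mode. By (F1), a larger deformation out of these subspaces would create an output too large for the decreasing loss to allow.

The remaining motion is a rotation. In the time $\tau=\eta t/\Lambda^2$, it has the form
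$$
\lambda_n^2\,P_n'=P_n^\perp M_nP_n+P_nM_nP_n^\perp .
$$
The matrix $M_n$ depends on the other modes, but it is always positive semidefinite and supported on the target subspace. The overlap $\bar C_n=U_n^\top P_nU_n$ therefore obeys
$$
\lambda_n^2\,(\operatorname{tr}\bar C_n^{-1})'=-2\operatorname{tr}\big[U_n^\top M_nU_n(\bar C_n^{-1}-I)\big]\le0 .
$$
This inequality has two uses. It prevents the frame from losing sight of any target direction, and its right side controls the part of $T$ that has not been fitted. When the first mode stays separated from the target, each $M_n$ with $n\ge2$ also stays positive definite on its target subspace. This gives the linear rate.

## 4 Conclusion

Plain gradient descent can decompose every low-rank tensor in polynomial time, at a width determined by the rank and the order alone. The restarts of earlier analyses can be replaced by an initialization whose structure and scales are invisible in the initial tensor. This initialization is independent of the target, but its components are not independent of one another, and our polynomial time bounds are large. We do not address independent Gaussian components, or whether $O(r)$ components suffice when the tensor rank itself is $r$.

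## References

- Arvanitakis, Srinivas and Vijayaraghavan (2025). Guarantees for alternating least squares in overparameterized tensor decompositions. *NeurIPS*.
- Chizat, Oyallon and Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- Chung and Yao (1977). On lattices admitting unique Lagrange interpolations. *SIAM J. Numer. Anal.*
- Du, Hu and Lee (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*.
- Frandsen and Ge (2022). Optimization landscape of Tucker decomposition. *Math. Program.*
- Ge, Lee and Ma (2018). Learning one-hidden-layer neural networks with landscape design. *ICLR*.
- Ge, Ren, Wang and Z. (2021). Understanding deflation process in over-parametrized tensor decomposition. *NeurIPS*.
- Golub and Pereyra (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*
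- Kunin et al. (2024). Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. *NeurIPS*.
- T. Wang (2026). Hidden gauge controls feature specialization in ReLU networks. arXiv:2608.06766.
- X. Wang, Wu, Lee, Ma and Ge (2020). Beyond lazy training for over-parameterized tensor decomposition. *NeurIPS*.
- Ward and Kolda (2023). Convergence of alternating gradient descent for matrix factorization. *NeurIPS*.
- Xiong, Ding and Du (2024). How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization. *ICLR*.
- Yan, Helmke and Moore (1994). Global analysis of Oja's flow for neural networks. *IEEE Trans. Neural Netw.*
- Yarotsky, Golikov and Gusev (2026). Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.

# Appendices

Appendix A constructs the frames and proves the width lower bound. Appendix B estimates the dynamics near a rotated frame. Appendix C shows that these estimates remain valid and proves both theorems.

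## A Rigid frames and optimal width

### A.1 Proof of Proposition 3.1

Call a positive number *moderate* if it lies between $(2r)^{-a}$ and $(2r)^a$ for some $a=a(\ell)$. Let $D$ be the dimension of the space in (F2). It suffices to construct $D+r$ components with the following properties:

- they sum to zero, and their norms are at most moderate;
- $K_n(H)$ has the range in (F2), with moderate nonzero singular values;
- the columns of each $H_n$ include moderate multiples of $e_1,\dots,e_r$, up to sign.

Indeed, the kernel of $K_n(H)$ then has dimension $r$. It contains the $r$-dimensional row space of $H_n$, because $H_nK_n(H)^\top=0$. This proves (F1). Replacing each $H_n$ by $(H_nH_n^\top)^{-1/2}H_n$ makes the rows orthonormal, preserves (F1) and (F2), and changes singular values by moderate factors.

**General model.** Let $B=I+\mathbf 1\mathbf 1^\top\in\mathbb R^{r\times r}$, with columns $b_s$. For $\mathbf i=(i_2,\dots,i_\ell)\in[r]^{\ell-1}$, define $a_{\mathbf i}\in\mathbb R^r$ by $a_{\mathbf i}(s)=\prod_{n\ge2}B_{i_ns}$. Expanding in the standard basis gives
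$$
\sum_{\mathbf i}a_{\mathbf i}\otimes e_{i_2}\otimes\cdots\otimes e_{i_\ell}+\sum_{s=1}^r(-e_s)\otimes b_s^{\otimes(\ell-1)}=0 .
$$
Consider the columns of $K_n$ that come from the first sum. For $n=1$ they form the identity matrix. For $n\ge2$, group them by the indices other than $i_n$. They form a block diagonal matrix, and each block is $B$ multiplied by a diagonal matrix with entries at least one. Hence $K_nK_n^\top\succeq I$ for every $n$. The other properties can be read from the displayed identity.

**Symmetric model.** Put $q=r+\ell-2$ and $z_s=s+\frac12$ for $s\in[r]$. Take the partial fraction expansion
$$
\varphi(z)=\frac{\prod_{i=1}^q(z-i)}{\prod_{s=1}^r(z-z_s)}=\pi(z)+\sum_{s=1}^r\frac{\nu_s}{z-z_s},\qquad\deg\pi=\ell-2 .
$$
For $i\in[q]$ and $J\subseteq[q]$ with $|J|=\ell-1$, define vectors in $\mathbb R^r$ by
$$
b_i(s)=\frac1{z_s-i},\qquad x_J(s)=\nu_s\prod_{j\in J}b_j(s).
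$$
A divided difference at $\ell$ nodes annihilates $\pi$. It sends $1/(z-z_s)$ to $-\prod_j(z_s-j)^{-1}$, where $j$ runs over the nodes with multiplicity. Thus $-\langle b_i,x_J\rangle$ is the divided difference of $\varphi$ at the nodes of $J$ together with $i$. Since $\varphi$ has a simple zero at each node,
$$
\langle b_i,x_J\rangle=0\quad(i\notin J),\qquad
\langle b_i,x_J\rangle=-\frac{\varphi'(i)}{\prod_{j\in J\setminus\{i\}}(i-j)}\ne0\quad(i\in J).
$$

Let $\beta_J=\prod_{i\in J}\langle b_i,x_J\rangle$, and let $B_J$ be the symmetrization of $\bigotimes_{i\in J}b_i$. Then
$$
\langle B_J,x_{J'}^{\otimes(\ell-1)}\rangle=\beta_J\mathbf 1_{\{J=J'\}} .
$$
There are exactly $D=\binom q{\ell-1}$ sets $J$. The tensors $B_J/\beta_J$ and $x_J^{\otimes(\ell-1)}$ are therefore dual bases of the symmetric tensors. It follows that
$$
\sum_J\beta_J^{-1}x_J^{\otimes\ell}-\sum_{s=1}^r\nu_se_s^{\otimes\ell}=0,
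$$
because contracting either sum with $B_J$ gives $x_J$. Absorb the magnitudes of the coefficients into the vectors, and use their signs as the $\sigma_i$.

It remains to check the sizes. Both $\nu_s$ and $\varphi'(i)$ are ratios between a product of consecutive half-integers and two factorials. On each side of the evaluation point, the numbers of integer and half-integer factors differ by at most $\ell$. The bounds
$$
\tfrac12(k-1)!\le\prod_{j=1}^k(j-\tfrac12)\le k!
$$
show that $|\nu_s|$ and $|\varphi'(i)|$ are moderate. Hence so are $|\beta_J|$, $\|b_i\|$ and $\|x_J\|$. Finally, every symmetric $X$ satisfies
$$
X=\sum_J\beta_J^{-1}\langle X,x_J^{\otimes(\ell-1)}\rangle B_J,
$$
which bounds the least nonzero singular value of $K_n$ from below. ∎

### A.2 Proof of Proposition 3.3

Consider targets supported on the first $r$ coordinates. Projecting all factors onto these coordinates cannot increase the error. The image of a polynomial map is not dense when its domain has smaller dimension than its codomain. Therefore $\ell rm'\ge r^\ell$ in the general model, and $rm'\ge\binom{r+\ell-1}{\ell}$ in the symmetric model. Both inequalities give $m'\ge D/\ell$. Since $m=D+r\le2D$, the claim follows. ∎

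## B Local geometry and one-step estimates

### B.1 Scaled variables and initial overlap

Set $V=W/\Lambda$, $\alpha=\Lambda^\ell$ and $h=\alpha^{-3}$. Define
$$
\widehat T=\alpha F(V),\qquad R=\widehat T-T,\qquad G_n=\alpha R_{(n)}K_n(V),\qquad g=\|G\|+\|R\| .
$$
Here $G$ is the gradient of the loss in $V$, and (1) becomes $V^+=V-hG$.

We write $X\lesssim Y$, or $X=O(Y)$, when the size of $X$ is at most $(d\rho/(\varepsilon\delta))^aY$ with $a$ depending only on $\ell$. The exponent $A$ is chosen after all these exponents. Thus a term $O(\alpha^{-1/4})$ is smaller than each fixed inverse polynomial that we need.

Put $\theta=\delta/(2\ell+2)$, $c_0=\theta^3d^{-5}$ and $c=c_0/(4r)$.

**Lemma B.1.** *With probability at least $1-\delta$, we have $U_n^\top QQ^\top U_n\succeq c_0I$ for every $n$ and, if $d\ge2r$, also $U_1^\top(I-QQ^\top)U_1\succeq c_0I$.*

*Proof.* Each projector has the law of the projector onto the columns of a $d\times k$ standard Gaussian matrix $X$, with $r\le k\le d$. This projector dominates $XX^\top/\|X\|^2$. By Markov's inequality, $\|X\|^2\le d^2/\theta$ except with probability $\theta$.

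The distance from a row of $U_n^\top X$ to the span of the other rows stochastically dominates $|\mathcal N(0,1)|$. All these distances are therefore at least $\theta/d$, except with probability $\theta$. The least singular value of $U_n^\top X$ is then at least $\theta d^{-3/2}$. A union bound over the $\ell+1$ claims finishes the proof. ∎

We condition on this event. The rest of the argument is deterministic.

### B.2 Regular states

Let $C_n=\lambda_n^{-2}U_n^\top V_nV_n^\top U_n$ and $\Psi_n=\operatorname{tr}C_n^{-1}$. A state is *regular* if, for every $n$,
$$
\|R\|\le1,\qquad\|V_n^\top V_n-\lambda_n^2H_n^\top H_n\|\le\alpha^{-1/2},\qquad\Psi_n\le2r/c_0 .\tag{B.1}
$$
The initial state is regular, with zero Gram deviation and $\Psi_n\le r/c_0$.

At a regular state, write $V_n=Z_nH_n+E_n$ with $Z_n=V_nH_n^\top$. Restrict the Gram condition to the row space of $H_n$ and to its complement. This gives
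$$
\|Z_n^\top Z_n-\lambda_n^2I\|\le\alpha^{-1/2},\qquad \|E_n\|\lesssim\alpha^{-1/4}.
$$
Let $P_n$ project onto the columns of $Z_n$, and put $\bar V_n=P_nV_n$ and $\bar C_n=U_n^\top P_nU_n$. Since $V_nV_n^\top=Z_nZ_n^\top+E_nE_n^\top$,
$$
\lambda_n^{-2}V_nV_n^\top=P_n+O(\alpha^{-1/2}),\qquad\|V_n\|_{\rm op}\le2\lambda_n,\qquad \bar C_n\succeq cI .\tag{B.2}
$$
Moreover, $K_n(\bar V)=\big(\bigotimes_{j\ne n}Z_j\big)K_n(H)+O(\alpha^{-1/4})$. Proposition 3.1 now gives
$$
\|K_n(\bar V)v\|\gtrsim\|v\|\quad\text{if }H_nv=0,\tag{B.3}
$$
$$
\|K_n(\bar V)^\top x\|\gtrsim\|x\|\quad\text{if }x\in\textstyle\bigotimes_{j\ne n}\operatorname{range}P_j .\tag{B.4}
$$
In the symmetric model, (B.4) holds for symmetric $x$. We apply it only to rows of an unfolding of $R$ after projection in all the other modes, and these rows are symmetric.

For $S\subseteq[\ell]$, let $X^S$ be the block obtained from a tensor $X$ by applying $P_j^\perp$ in each mode $j\in S$ and $P_j$ in the others. The blocks are orthogonal. Define
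$$
X^{\le}=\sum_{|S|\le1}X^S,\qquad X^{>}=X-X^{\le},\qquad y=\sum_{n\ge2}\|P_n^\perp U_n\|\lesssim1,
$$
$$
\Delta=\widehat T-T^{\le}=R+T^{>}=R^{\le}+\widehat T^{>}.
$$
On the modes other than $n$, let $\Omega_n^0$ and $\Omega_n^1$ project onto the blocks with zero and exactly one complementary mode, respectively. Set
$$
M_n=T_{(n)}\Omega_n^1T_{(n)}^\top,\qquad \widetilde M_n=U_n^\top M_nU_n\succeq0 .
$$
Then $M_n=U_n\widetilde M_nU_n^\top$.

**Lemma B.2.** *At a regular state:*

1. $\|P_n^\perp V_n\|\lesssim\|\widehat T^{\{n\}}\|/\alpha\lesssim1/\alpha$;
2. $\|R^\le\|\lesssim g/\alpha$ *and* $\|\Delta\|\lesssim(g+y)/\alpha$;
3. $P_nG_n=\alpha R^\emptyset_{(n)}K_n(\bar V)+O(g/\alpha)$;
4. $G_nV_n^\top=R_{(n)}\widehat T_{(n)}^\top=-P_n^\perp M_nP_n+O(\|\Delta\|)$.

*Proof.* We have $\widehat T^{\{n\}}_{(n)}=\alpha P_n^\perp V_nK_n(\bar V)^\top$. The rows of $P_n^\perp V_n=P_n^\perp E_n$ are annihilated by $H_n$. Thus (B.3) and $\|\widehat T\|\le2$ prove part 1.

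Expand $K_n(V)=\sum_{S\not\ni n}K_n^S$, where $K_n^S$ uses $P_j^\perp V_j$ for $j\in S$ and $\bar V_j$ otherwise. Part 1 gives $\|K_n^S\|\lesssim\alpha^{-|S|}$. Hence
$$
G_n=\alpha\,(R^\emptyset+R^{\{n\}})_{(n)}K_n(\bar V)+O(\|R\|).
$$
Applying (B.4) for each $n$ gives $\|R^\le\|\lesssim g/\alpha$.

Every $S$ with $|S|\ge2$ contains some $n\ge2$. For such $S$ and $n$, part 1 yields
$$
\|\widehat T^S\|\lesssim\alpha\prod_{j\in S}\|P_j^\perp V_j\|\lesssim\|\widehat T^{\{n\}}\|/\alpha\le(y+\|R\|)/\alpha .
$$
This proves part 2.

Next, $P_nG_n=\alpha\sum_{S\not\ni n}R^S_{(n)}K_n^S$. The terms with $|S|=1$ are $O(\|R^\le\|)$, and those with $|S|\ge2$ are $O(\|R\|/\alpha)$. This proves part 3.

The first equality in part 4 follows from the definition of $G_n$. Substituting $R=\Delta-T^>$ and $\widehat T=T^\le+\Delta$ leaves $-T^>_{(n)}(T^\le_{(n)})^\top+O(\|\Delta\|)$. Finally,
$$
T^\le_{(n)}=T_{(n)}\Omega_n^0+P_nT_{(n)}\Omega_n^1,\qquad
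T^>_{(n)}=P_n^\perp T_{(n)}\Omega_n^1+T_{(n)}(I-\Omega_n^0-\Omega_n^1).
$$
By orthogonality, only the two $\Omega_n^1$ terms contribute to the product. ∎

### B.3 Descent and preservation of the frame

At a regular state $\|G\|\lesssim\alpha$, so a step has length $O(\alpha^{-2})$. Along the step, the residual is $O(1)$ and the Hessian of the loss is $O(\alpha^2)$. Since $h=\alpha^{-3}$, Taylor's theorem gives
$$
\mathcal L^+\le\mathcal L-\tfrac h2\|G\|^2 .\tag{B.5}
$$
In particular, $\sum_sh\|G(s)\|^2\le1$ over any initial run of regular iterates.

**Lemma B.3.** *If iterates $0,\dots,t$ are regular, then*
$$
\|V_n(t+1)^\top V_n(t+1)-\lambda_n^2H_n^\top H_n\|\lesssim\alpha^{-1}\Big(1+\sum_{s\le t}hg(s)\Big).
$$

*Proof.* We first bound the accumulated size of $R^\emptyset$. Let $\mathcal J$ send a tuple $(D_n)_n$ to the derivative of $F$ at $\bar V$ in the direction $(P_nD_n)_n$. Then $\|\mathcal J\|\lesssim1$ and
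$$
\mathcal J^*R^\emptyset=(R^\emptyset_{(n)}K_n(\bar V))_n .
$$
By (B.4), $\|\mathcal J^*R^\emptyset\|\gtrsim\|R^\emptyset\|$.

In one step, each projector $P_n$ changes by $O(h\|G\|)$. The first-order change of $R$, projected by $\bigotimes_nP_n$, is $-h\alpha\mathcal J((P_nG_n)_n)$. The Taylor remainder is $O(\alpha h^2\|G\|^2)=O(hg)$. Lemma B.2(3) therefore gives
$$
(R^\emptyset)^+=(I-h\alpha^2\mathcal J\mathcal J^*)R^\emptyset+O(hg).
$$
Since $h\alpha^2\|\mathcal J\|^2\le1$, the squared norm of the first term is at most $\|R^\emptyset\|^2-h\alpha^2\|\mathcal J^*R^\emptyset\|^2$. Hence, for a fixed $\kappa\gtrsim1$,
$$
\|(R^\emptyset)^+\|\le(1-\kappa h\alpha^2)\|R^\emptyset\|+O(hg).
$$
Summing gives $\alpha^2\sum_{s\le t}h\|R^\emptyset\|\lesssim1+\sum_{s\le t}hg$. A second use of Lemma B.2(3) yields
$$
\sum_{s\le t}h\|P_nG_n\|\lesssim\alpha^{-1}\Big(1+\sum_{s\le t}hg\Big).
$$

The Gram matrix changes in one step by $-h(V_n^\top G_n+G_n^\top V_n)+h^2G_n^\top G_n$. By Lemma B.2(1), this is $O(h\|P_nG_n\|+hg/\alpha)$. Summation proves the claim. ∎

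### B.4 Preservation of the overlap

**Lemma B.4.** *At a regular state,*
$$
\lambda_n^2(\Psi_n^+-\Psi_n)\le-2h\sum_{j\ne n}\|T^{\{n,j\}}\|^2+O(h\alpha^{-1/2}+hg/\alpha).
$$

*Proof.* We omit the index $n$. Lemma B.2(2) and (4), together with $h^2\|G\|^2\lesssim h/\alpha$, give
$$
\lambda^2(C^+-C)=h\big[(I-\bar C)\widetilde M\bar C+\bar C\widetilde M(I-\bar C)\big]+O(h(1+g)/\alpha).
$$
In particular $C^+-C=O(h)$. Thus $C^+$ is positive definite and
$$
\Psi^+-\Psi=-\operatorname{tr}[C^{-2}(C^+-C)]+O(h^2).
$$
By (B.2), $C^{-2}=\bar C^{-2}+O(\alpha^{-1/2})$. Up to the stated error, $\lambda^2(\Psi^+-\Psi)$ therefore equals $-2h\operatorname{tr}[\widetilde M(\bar C^{-1}-I)]$. Since $\widetilde M\succeq0$ and $\bar C^{-1}-I\succeq I-\bar C$,
$$
\operatorname{tr}[\widetilde M(\bar C^{-1}-I)]\ge\operatorname{tr}[\widetilde M(I-\bar C)]=\operatorname{tr}(P^\perp M)=\sum_{j\ne n}\|T^{\{n,j\}}\|^2 .\qquad\blacksquare
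$$

## C Global convergence

### C.1 Proof of Theorem 3.2

We have $\alpha^{1/4}\le Nh\le2\alpha^{1/4}$. Suppose that iterates $0,\dots,t$ are regular, with $t<N$. By (B.5) and Cauchy–Schwarz,
$$
\sum_{s\le t}hg\le\sqrt{Nh}+Nh\lesssim\alpha^{1/4}.
$$
At iterate $t+1$, the residual has norm at most one by (B.5). The Gram deviation is $O(\alpha^{-3/4})$ by Lemma B.3. Lemma B.4 gives
$$
\Psi_n(t+1)\le r/c_0+O(\alpha^{-1/4}).\tag{C.1}
$$
All three conditions in (B.1) hold. By induction, iterates $0,\dots,N$ are regular.

Summing Lemma B.4 and using $\Psi_n\ge0$ now gives
$$
\sum_{t<N}h\sum_{|S|=2}\|T^S\|^2\lesssim1 .
$$
These blocks control all of $T^>$. Fix a pair $S=\{n,j\}$, and let $X$ be obtained from $T$ by applying only $P_n^\perp$ and $P_j^\perp$. In each remaining mode $k$, the fibers of $X$ lie in the range of $U_k$. Since $\bar C_k\succeq cI$, we get $\|T^S\|^2\ge c^{\ell-2}\|X\|^2$. Every block of $T^>$ occurs in $X$ for some pair, so
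$$
\|T^>\|^2\le c^{2-\ell}\sum_{|S|=2}\|T^S\|^2 .
$$

Lemma B.2(2) and (B.5) also give $\sum_{t<N}h\|\Delta\|^2\lesssim(1+Nh)/\alpha^2\lesssim1$. Since $R=\Delta-T^>$ and the loss is nonincreasing,
$$
\alpha^{1/4}\|R(N)\|^2\le\sum_{t<N}h\|R(t)\|^2\lesssim1 .
$$
For large $A$, this implies $\|R(N)\|\le\varepsilon$. ∎

### C.2 Proof of Theorem 3.4

Put $\mu=c^\ell\varepsilon^2/(5\ell)$, which does not depend on $\rho$ or $\alpha$. For large $A$, the assumption on $\rho$ ensures
$$
\mu\rho\ge1,\qquad 9\mu^{-2}\rho^{-2\ell}\le\tfrac12\rho^{-\ell},\qquad\rho^{-\ell}\le c_0/4 .
$$
Call a state *separated* if $\|\lambda_1^{-2}V_1V_1^\top-QQ^\top\|\le\rho^{-\ell}$. The initial state is separated.

**Lemma C.1.** *At a regular, separated state, $\|G\|\ge\mu\rho\,(\|R\|+y)$.*

*Proof.* Lemma B.1 and (B.2) give $U_1^\top P_1^\perp U_1\succeq cI$. For $n\ge2$, the projector $\Omega_n^1$ dominates $P_1^\perp\otimes\bigotimes_{j\ne1,n}P_j$. The rows of $T_{(n)}$ lie in the product of the target subspaces. Therefore
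$$
M_n\succeq c^{\ell-1}T_{(n)}T_{(n)}^\top,\qquad\widetilde M_n\succeq c^{\ell-1}\varepsilon^2I .
$$
Using $\bar C_n\succeq cI$ once more,
$$
\|P_n^\perp M_nP_n\|=\|P_n^\perp U_n\,\widetilde M_n\,U_n^\top P_n\|\ge c^\ell\varepsilon^2\|P_n^\perp U_n\| .
$$
Apply Lemma B.2(4) with $\|V_n\|_{\rm op}\le2/\rho$, and sum over $n\ge2$. This gives
$$
c^\ell\varepsilon^2y\le2\ell\|G\|/\rho+O((g+y)/\alpha).
$$
Every block of $T^>$ has a complementary mode $n\ge2$, so $\|T^>\|\le y$ and $\|R\|\le y+\|\Delta\|$. Combining the estimates,
$$
\|R\|+y\le\frac{4\ell}{c^\ell\varepsilon^2\rho}\|G\|+O\big((\|G\|+\|R\|+y)/\alpha\big).
$$
For large $A$ the last term is absorbed, which proves the lemma. ∎

We now show that the trajectory never leaves the regular, separated states. Suppose that iterates $0,\dots,t$ have both properties. At each of them, (B.5) and Lemma C.1 give
$$
\mathcal L^+\le(1-h\mu^2\rho^2)\mathcal L,\qquad\|R\|-\|R^+\|\ge\tfrac12h\mu\rho\|G\| .\tag{C.2}
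$$
The second bound uses $\mathcal L-\mathcal L^+\le\|R\|(\|R\|-\|R^+\|)$. Consequently, for $t_0\le t$,
$$
\sum_{s=t_0}^th\|R(s)\|\le\frac{2\|R(t_0)\|}{\mu^2\rho^2},\qquad\sum_{s=0}^th\|G(s)\|\le\frac2{\mu\rho}.\tag{C.3}
$$
The residual condition persists by (C.2). By Lemma B.3, the Gram deviation at $t+1$ is $O(1/\alpha)$, uniformly in $t$.

The identity $G_nV_n^\top=R_{(n)}\widehat T_{(n)}^\top$ shows that $V_nV_n^\top$ changes by at most $4h\|R\|+h^2\|G\|^2$ in one step. Hence
$$
\|V_nV_n^\top(t+1)-V_nV_n^\top(t_0)\|\le\frac{8\|R(t_0)\|}{\mu^2\rho^2}+h .\tag{C.4}
$$
Take $n=1$ and $t_0=0$, and divide by $\lambda_1^2=\rho^{2\ell-2}$. The result is at most $9\mu^{-2}\rho^{-2\ell}$, so iterate $t+1$ is separated.

It remains to check the overlap condition. For $t<N$ it follows from (C.1). For $t\ge N$, the bound (C.2) gives $\|R(N)\|\le\exp(-\alpha^{1/4}/2)$. Then (C.4) with $t_0=N$ gives $C_n(t+1)=C_n(N)+O(\alpha^{-1/4})$. Together with (C.1), this yields
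$$
\Psi_n(t+1)\le r/c_0+O(\alpha^{-1/4})\le2r/c_0 .
$$
The induction is complete.

The loss bound follows from (C.2), since $\mu\rho\ge1$ and $h=\Lambda^{-3\ell}$. Separation is the claimed bound on the first mode. By (C.3) the path has finite length, so the iterates converge and $G\to0$. Lemma C.1 then gives $y\to0$. For $n\ge2$, Lemma B.2(1) gives $\|P_n^\perp V_n\|\lesssim(y+\|R\|)/\alpha\to0$. The limiting column space of $V_n$ is therefore the range of the limiting rank-$r$ projector $P_n$, and it contains the range of $U_n$. ∎
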